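# The smallest coverage error of confidence bounds for extreme quantiles: a transition at extreme value index −1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how close to its nominal level $p$ the coverage probability of an upper confidence bound for the quantile of order $\beta_n\sim c/n$ can be made. We assume that $p>1-e^{-c}$, so that extrapolation is needed, that the extreme value index $\xi$ is negative, and that the tail is generalized Pareto up to a relative remainder $O(u^{-\rho})$ at level $u$, with $\rho<0$. All bounds are allowed, randomized or not, provided that they lie with high probability within $\ell$ natural scale units of the quantile, for a large fixed $\ell$. The smallest worst-case coverage error is of exact order $n^{\rho}$ if $\xi<-1/2$. It is $n^{-\Theta(\ell^2)}$ if $\xi=-1/2$, and $\exp\{-\Theta(n^{\kappa})\}$ with $\kappa=(1+2\xi)\rho/(\xi+\rho)$ if $-1/2<\xi<0$. Gardes, Maistre and Podgorny met the value $-1/2$ as an obstacle to the validity of their interval. We show that their interval remains valid beyond it, and that the real obstacle concerns the accuracy of every method.

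**Keywords:** Extreme quantile; confidence interval; coverage error; minimax lower bound; finite endpoint.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent random variables with a continuous distribution function $F$, and let $X_{1,n}\le\dots\le X_{n,n}$ be their order statistics. Write $\bar F=1-F$ and $Q_F(u)=\inf\{x:\bar F(x)\le u\}$. The distribution is in a maximum domain of attraction, with extreme value index $\xi$, when there is a positive function $a$ such that

$$\lim_{u\to0}\frac{Q_F(u/x)-Q_F(u)}{a(1/u)}=K_\xi(x):=\int_1^x s^{\xi-1}ds,\qquad x>0. \tag{1}$$

We work with $\xi<0$, in which case the right endpoint $x_F^*$ is finite. The target is the extreme quantile $Q_F(\beta_n)$, where $n\beta_n\to c\in(0,\infty)$.

The right end $R_n$ of an equal-tailed confidence interval of level $\gamma$ should exceed $Q_F(\beta_n)$ with probability $p=(1+\gamma)/2$. Its coverage error is

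$$\operatorname{err}_F(R_n):=\big|\mathbb P_F(R_n\ge Q_F(\beta_n))-p\big|.$$

The sample maximum exceeds the quantile with probability $1-(1-\beta_n)^n\to1-e^{-c}$. For $p<1-e^{-c}$ and large $n$, a random choice between two consecutive order statistics has no coverage error at all (see [19] for intervals of this type). We therefore assume that

$$p>1-e^{-c}. \tag{2}$$

This includes the usual setting $p=0.975$, $c=1$.

Gardes, Maistre and Podgorny [5], extending [4], multiply an extreme order statistic by an estimated ratio of quantiles. Their validity result covers $\xi>-1/2$. For $\xi<-1/2$ their sufficient condition requires the ratio to be estimated faster than $n^{-1/2}$, and they leave this case open. They assess their interval by the mean of the coverage errors of its two ends. We ask how small these errors can be, and whether $-1/2$ plays any role in the answer.

The value $-1/2$ is known to separate the regular and irregular cases of endpoint estimation (Woodroofe [18], Hall [7], Smith [17]). It is no barrier to asymptotic validity, since intervals can be built from self-normalized extreme order statistics, as in [2, 10]. On coverage accuracy, Peng and Qi [13] analyze a particular interval for heavy tails, and Sasaki and Wang [16] study uniform validity. The lower bounds of [9, 12] concern estimation error. Optimality of the coverage error has been studied for asymptotically normal statistics [8, 1]. We know of no earlier determination of its optimal order for extreme quantiles.

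Our main result gives this order for every $\xi<0$, as a function of how far the bound may lie from the quantile, up to constants in an exponent. For bounds at the natural distance $a(n)$, the error can be made smaller than every power of $n$ if and only if $\xi>-1/2$. Below $-1/2$, no correction can make it of smaller order than the error of the generalized Pareto approximation at level $1/n$.

The lower bound rests on a local, quantitative analogue of Robbins' theorem [14] that distribution-free tolerance limits are order statistics. Roughly, an accurate bound can seldom be near the quantile unless it is also near an observation.

Section 2 settles the validity of the interval of [5] and defines the optimality problem. Section 3 states the main results, and Section 4 proves them.

## 2 Validity and accuracy of a confidence bound

The second-order condition used in [5] reads as follows.

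**(SOC)** For some $\rho<0$ with $\rho\ne\xi$, some function $a>0$ and some function $A\to0$ of constant sign,

$$\lim_{u\to0}\frac1{A(1/u)}\left(\frac{Q_F(u/x)-Q_F(u)}{a(1/u)}-K_\xi(x)\right)=\frac{K_{\xi+\rho}(x)-K_\xi(x)}{\rho},\qquad x>0.$$

Fix an integer $j\ge0$ and let $\mathbf a_n$ be the $p$-quantile of the Beta$(j+1,n-j)$ law. Given $k=k_n\to\infty$ with $k/n\to0$, and estimators $\hat\xi$ and $\hat a$, put

$$\hat Q(u)=X_{n-k,n}+\hat a\,K_{\hat\xi}\Big(\frac k{nu}\Big),\qquad t_n=\frac{Q_F(\beta_n)}{Q_F(\mathbf a_n)},\qquad \hat t_n=\frac{\hat Q(\beta_n)}{\hat Q(\mathbf a_n)}.$$

Both ends of the interval of [5] have the form $\hat t_nX_{n-j,n}$.

**Proposition 1** *Assume (SOC) with $\xi<0$ and $x_F^*>0$. Suppose that $\hat\xi-\xi=O_{\mathbb P}(k^{-1/2})$ and that $\hat a/a(n/k)\to1$ in probability. Then, for any $p\in(0,1)$,*

$$\hat t_n-t_n=o_{\mathbb P}(n^{\xi})\qquad\text{and}\qquad \mathbb P_F\big(\hat t_nX_{n-j,n}\ge Q_F(\beta_n)\big)\to p.$$

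The moment estimators meet these assumptions under the conditions of [5, Proposition 1]; see [6, Theorems 3.5.4 and 4.2.1]. So for $\xi\le-1/2$ the ratio estimator of [5] already converges faster than $n^{-1/2}$. The reason is that its numerator and denominator share their leading error.

To study accuracy we use a class with a bounded remainder.

**Definition 1** *For $\xi<0$, $\rho<0$ and $M>0$, let $\mathcal F(\xi,\rho,M)$ be the set of continuous distribution functions $F$ such that, for some $\sigma_F>0$,*

$$\left|\frac{x_F^*-Q_F(u)}{\sigma_F\,u^{-\xi}}-1\right|\le Mu^{-\rho},\qquad 0<u\le1/2. \tag{3}$$

The left side vanishes for generalized Pareto laws. A distribution satisfying (SOC) with $A(t)=O(t^\rho)$ belongs to the class for some $M$. For general $A$, the same holds after replacing $\rho$ by any larger negative number [6, Section 2.3]. Within the class one may take $a(n)=|\xi|\sigma_Fn^\xi$ in (1).

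Some limit on the size of a bound is necessary, because a random choice between $X_{n,n}$ and $+\infty$ has exact coverage. Fix a tolerance $\zeta$ with $0<\zeta<p-1+e^{-c}$.

**Definition 2** *A bound is any measurable function $R_n$, with values in $[-\infty,\infty]$, of the sample and of an independent uniform variable. It has reach $\ell$ at $F$ if*

$$\mathbb P_F\big(|R_n-Q_F(\beta_n)|>\ell\,\sigma_Fn^\xi\big)\le\zeta .$$

*The smallest coverage error at reach $\ell$ is*

$$\mathcal E_n(\ell):=\inf_{R_n}\ \sup_{F\in\mathcal F(\xi,\rho,M)}\operatorname{err}_F(R_n),$$

*where the infimum is over the bounds having reach $\ell$ at every member of the class.*

## 3 The smallest coverage error

### 3.1 Main result

Define

$$\Lambda_n(\ell):=\begin{cases}\ell^{\,1/|\xi|}&\text{if }\xi<-1/2,\\ \ell^2\ln n&\text{if }\xi=-1/2,\\ \ell^2\,(\ell n^{-\rho})^{(1+2\xi)/|\xi+\rho|}&\text{if }-1/2<\xi<0.\end{cases} \tag{4}$$

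**Theorem 1** *Let $\xi<0$, $\rho<0$, $M>0$ and $n\beta_n\to c>0$, and assume (2). There are positive constants $C,\ell_0,n_0,\delta$ such that, for $n\ge n_0$ and $\ell_0\le\ell\le n^\delta$,*

$$n^{\rho}\,e^{-C\Lambda_n(\ell)}\ \le\ \mathcal E_n(\ell)\ \le\ n^{\rho}\,e^{-\Lambda_n(\ell)/C}.$$

*The lower bound still holds if reach $\ell$ is required at only one generalized Pareto law of index $\xi$.*

For a fixed reach $\ell\ge\ell_0$, this gives three regimes.

- If $\xi<-1/2$, then $\mathcal E_n(\ell)\asymp n^\rho$. To gain any further power of $n$, a reach of order $(\ln n)^{|\xi|}$ is necessary and sufficient.
- If $\xi=-1/2$, each power of $n$ is attained at some fixed reach, but no fixed reach attains all powers.
- If $-1/2<\xi<0$, then $-\ln\mathcal E_n(\ell)\asymp n^{(1+2\xi)\rho/(\xi+\rho)}$.

The accuracy measure of [5] is at least half the coverage error of the right end, so the lower bound applies to it. The bound may use the values of $\xi$, $\rho$ and $M$, and any bias correction or resampling scheme.

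The mechanism is as follows. Moving a little mass across the quantile displaces the quantile. An order statistic compensates exactly, because an observation moves with the mass. A bound that falls near the quantile but away from the data does not compensate. To avoid this, an extrapolated bound must clear the quantile safely. This is possible when the endpoint can be located to within $o(a(n))$. When $\xi<-1/2$, the data cannot exclude a shift of the endpoint by any fixed multiple of $a(n)$ to the right.

The theorem treats each end of an interval separately and counts overcoverage as an error, as in [5]. It does not rule out conservative bounds, or cancellation between the two ends. The bounds that attain the rates are randomized and serve to prove sharpness; we make no claim about their finite-sample merits.

### 3.2 A single unfavorable distribution

For $\xi<-1/2$, the obstruction does not come from letting the distribution vary with $n$.

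**Theorem 2** *Let $\xi<-1/2$, $\rho<0$, $\rho\neq\xi$ and $n\beta_n\to c>0$, and assume (2). Suppose that $R_n-Q_F(\beta_n)=O_{\mathbb P}(n^\xi)$ for every $F$ that is supported in $(0,\infty)$, is continuous and strictly increasing on its support, and satisfies (SOC) with index $\xi$ and $A(t)=\rho(\xi+\rho)t^\rho$. Then, for every positive sequence $\varepsilon_n\to0$, one such $F$ satisfies*

$$\limsup_{n\to\infty}\frac{\operatorname{err}_F(R_n)}{\varepsilon_nn^\rho}=\infty .$$

Thus even exact knowledge of the second-order term guarantees no rate faster than $n^\rho$.

### 3.3 Unknown extreme value index

The contrast between the two sides of $-1/2$ persists when $\xi$ is unknown.

**Theorem 3** *Let $\Xi\subset(-\infty,0)$ be a compact interval, let $\rho<0$, $M>0$ and $n\beta_n\to c>0$, and assume (2). Put $\mathcal F=\bigcup_{\xi\in\Xi}\mathcal F(\xi,\rho,M)$. There are bounds having, for large $n$, a common fixed reach at every $F\in\mathcal F$, and such that:*

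*i) $\sup_{F\in\mathcal F}\operatorname{err}_F(R_n)=O(n^\rho)$, where $R_n$ depends on neither $\rho$ nor $M$;*

*ii) if $\Xi\subset(-1/2,0)$, then for another choice of $R_n$, $\sup_{F\in\mathcal F}\operatorname{err}_F(R_n)=O(\exp(-n^{\delta}))$ for some $\delta>0$.*

By Theorem 1, the order in i) is optimal as soon as $\Xi$ contains a point below $-1/2$.

## 4 Proofs

We write $b=-\xi$, $\alpha=1/b$ and $r=-\rho$. The letter $C$ denotes positive constants that may change from line to line and do not depend on $n$ or $\ell$.

### 4.1 Preliminary results

Call $F$ *regular* if it has a density and a finite right endpoint $x^*$, and if $H(v):=\bar F(x^*-v)$ is twice continuously differentiable on some interval $(0,v_0]$, with $H'(v)\sim\alpha v^{\alpha-1}$ as $v\to0$ and

$$\frac12\le\frac{H'(v)}{\alpha v^{\alpha-1}}\le2,\qquad |vH''(v)|\le C_0H'(v),\qquad 0<v\le v_0. \tag{5}$$

In this subsection $F$ is regular, and the observations and the bound are transformed by $x\mapsto n^b(x-x^*)$. The survival function becomes $H_n(-x)/n$, where $H_n(v)=nH(n^{-b}v)$ satisfies (5) on $(0,n^bv_0]$. The quantile becomes $-\tau$, where $H_n(\tau)=n\beta_n$ and $\tau\to c^b$.

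We first move the endpoint while keeping the bulk of the distribution fixed. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $|\chi'|\le2$. Take $\ell\ge1$, $L=\ell+1$, and $W$ such that

$$4(L+\tau+1)\le W\le n^bv_0/3. \tag{6}$$

For $0\le\theta\le L$, define

$$\bar F_\theta(x)=n^{-1}H_n\big(\theta\chi(-x/W)-x\big),\qquad x\le\theta. \tag{7}$$

This distribution has endpoint $\theta$ and quantile $\theta-\tau$ at level $\beta_n$. It agrees with $F_0$ below $-2W$. We denote its density by $f_\theta$ and the corresponding probability by $\mathbb P_\theta$. Set

$$I(h):=h^2\int_h^{3W}v^{\alpha-3}dv,\qquad 0<h\le L .$$

Restricting the integral to $[h,2h]$ shows that $h^\alpha\le CI(h)$.

**Lemma 1** *Let $0\le\theta_0<\theta_0+h\le L$ and $m\le n$. For independent $X_1,\dots,X_m$ with law $F_{\theta_0}$, the nonnegative variable*

$$S=\sup_{\theta_0\le\theta\le\theta_0+h}\ \sum_{i=1}^m\ln\frac{f_{\theta_0}(X_i)}{f_\theta(X_i)}$$

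*satisfies $\mathbb E S\le C\{I(h)+I(h)^{1/2}\}$.*

**Proof –** Put $l_\theta=\ln(f_{\theta_0}/f_\theta)$ and $v=\theta_0-x>0$. We have

$$nf_\theta(x)=H_n'\big(\theta\chi(-x/W)-x\big)\,\{1+\theta\chi'(-x/W)/W\},$$

and the last factor lies in $[1/2,1]$. For $v>3W$, $l_\theta$ vanishes. For $v\le3W$, (5) and (6) give

$$nf_{\theta_0}(x)\le Cv^{\alpha-1},\qquad |\partial_\theta l_\theta(x)|\le\frac C{v+\theta-\theta_0},\qquad |l_\theta(x)|\le C\ln(1+h/v).$$

The observations with $v\le h$ therefore contribute at most $C\int_0^h\ln(1+h/v)v^{\alpha-1}dv\le Ch^\alpha$ to $\mathbb ES$.

For $v>h$ we have $|l_\theta|\le Ch/v\le C$, and hence $l_\theta\le1-e^{-l_\theta}+Cl_\theta^2$. The mean of the sum over these observations is thus at most

$$n\bar F_\theta(\theta_0-h)+CI(h)\le Ch^\alpha+CI(h).$$

The centered sum vanishes at $\theta_0$. Its derivative in $\theta$ has variance at most $C\int_h^{3W}v^{\alpha-3}dv$. Integrating the absolute value of this derivative over $[\theta_0,\theta_0+h]$ bounds the expected supremum of the centered sum by $CI(h)^{1/2}$. Adding the three terms proves the lemma. $\square$

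Next we move a small mass across the quantile. Let $\psi$ be smooth and supported in $[-1,1]$, with $0\le\psi\le1$, $\psi(0)=1$ and $|\psi'|\le2$. For small $\eta>0$ and $0<s\le\eta/8$, put

$$\bar G_\theta(x)=\bar F_\theta(x)-\lambda\,\psi\Big(\frac{x-\theta+\tau+s}{\eta}\Big),\qquad \lambda=\frac{H_n(\tau+s)-H_n(\tau)}n. \tag{8}$$

By (9) below, $G_\theta$ has a positive density on the modified interval. Its quantile of level $\beta_n$ is exactly $\theta-\tau-s$.

**Lemma 2** *Let $F$ be regular and assume (2). There are constants $K$ and $n_0$, independent of $\ell$ and $W$, with the following property. Let $n\ge n_0$, assume (6), and take*

$$\Lambda\ge1+I(1)+I(L),\qquad \eta=e^{-K\Lambda},\qquad 0<s\le\eta/8 .$$

*If a bound $R$ satisfies $\mathbb P_0(R>-\tau+\ell)\le\zeta$, then its coverage error exceeds $s\eta$ at one of the distributions $F_\theta$, $G_\theta$, $0\le\theta\le L$.*

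**Proof –** Translate the observations and the bound by $\tau+s$. Then $F_\theta$ has quantile $\theta+s$, while $G_\theta$ has quantile $\theta$ and density

$$f_\theta(x)+\lambda\eta^{-1}\psi'\big((x-\theta)/\eta\big).$$

The number $\varphi=H_n'(\tau)$ is bounded away from $0$ and $\infty$. By (5),

$$n\lambda=s\varphi\{1+O(\eta)\},\qquad nf_\theta(x)=\varphi\{1+O(\eta)\}\quad\text{for }|x-\theta|\le6\eta. \tag{9}$$

Let $\mathcal E$ be the supremum of the coverage errors over the two families. Let $B_\theta=\{\theta\le R<\theta+s\}$, and let $N_\theta$ be the number of observations in $[\theta-2\eta,\theta+2\eta]$. Write $R_{i,x}$ for the value of the bound when the $i$-th observation is replaced by $x$. The constants $C$ and $C_1$ below do not depend on $K$.

*Step 1: comparing two coverage probabilities.* By the definition of $\mathcal E$,

$$\mathbb P_{G_\theta}(R\ge\theta)-\mathbb P_\theta(R\ge\theta+s)\le2\mathcal E.$$

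Expand the product measure $G_\theta^{\otimes n}$ in powers of $\lambda$. Since $\int|\psi'|\le4$, the terms of order two and higher have total variation at most $(1+4\lambda)^n-1-4n\lambda\le Cs^2$. Therefore

$$\mathbb P_\theta(B_\theta)\le2\mathcal E+Cs^2-\lambda\sum_{i=1}^n\int\frac1\eta\psi'\Big(\frac{x-\theta}\eta\Big)\mathbb P_\theta(R_{i,x}\ge\theta)\,dx. \tag{10}$$

*Step 2: averaging over $\theta$.* Let $x\in J:=[2\eta,L-2\eta]$. Let $S$ be the variable of Lemma 1 for $n-1$ observations, with $\theta_0=x-2\eta$ and $h=4\eta$. Define a measure $\nu_x$, on these observations and the randomization variable, by

$$d\nu_x=e^{-S}\,\mathbf 1\{\text{no observation lies in }[x-4\eta,x+4\eta]\}\,d\mathbb P_{\theta_0}.$$

By the definition of $S$, we have $\nu_x\le\mathbb P_\theta$ whenever $|\theta-x|\le2\eta$.

Put $\alpha'=\min(\alpha,1)$. For $h\le1$ we have $I(h)\le h^{\alpha'}+h^2I(1)\le\Lambda h^{\alpha'}$. Lemma 1, the inequality $e^{-S}\ge1-S$ and (9) show that $\nu_x$ has mass at least $1-C\omega$, where

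$$\omega:=\Lambda\eta^{\alpha'/2}\ge\eta .$$

So for $|\theta-x|\le2\eta$, the measures $\mathbb P_\theta$ and $\nu_x$ differ by at most $C\omega$ on every event.

Integrate (10) over $\theta\in[0,L]$ and exchange the integrals. The values $x\notin J$ that contribute fill a set of length at most $6\eta$, and their contribution is at most $Cs\eta$. For $x\in J$, replace $\mathbb P_\theta$ by $\nu_x$, at a total cost of at most $CLs\omega$. The integral in $\theta$ is then explicit: for every $z\in[-\infty,\infty]$,

$$-\int_{-\infty}^z\frac1\eta\psi'\Big(\frac{x-\theta}\eta\Big)d\theta=\psi\Big(\frac{x-z}\eta\Big)\le\mathbf 1\{|z-x|\le\eta\}.$$

We obtain

$$\int_0^L\mathbb P_\theta(B_\theta)\,d\theta\le2L\mathcal E+CLs\omega+\lambda\Sigma,\qquad \Sigma:=\sum_{i=1}^n\int_J\nu_x(|R_{i,x}-x|\le\eta)\,dx. \tag{11}$$

*Step 3: cancelling the term $\lambda\Sigma$.* On $\{N_\theta=1\}$, condition on the index and position of the observation near $\theta$. For $|\theta-x|\le2\eta$, the measure $\nu_x$ is dominated by $\mathbb P_\theta$ and places no observation in $[\theta-2\eta,\theta+2\eta]$. Hence

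$$\int_0^L\mathbb P_\theta(B_\theta,N_\theta=1)\,d\theta\ge\sum_{i=1}^n\int_J\int_{x-2\eta}^{x+2\eta}f_\theta(x)\,\nu_x(\theta\le R_{i,x}<\theta+s)\,d\theta\,dx .$$

If $|R_{i,x}-x|\le\eta$, the whole interval $(R_{i,x}-s,R_{i,x}]$ lies in $[x-2\eta,x+2\eta]$. By (9) and $\Sigma\le nL$, the right side is therefore at least

$$sn^{-1}\varphi(1-C\eta)\Sigma\ge\lambda\Sigma-CLs\eta.$$

Subtracting this from (11) gives the key inequality

$$\int_0^L\mathbb P_\theta(B_\theta,N_\theta=0)\,d\theta\le2L\mathcal E+CLs\omega. \tag{12}$$

*Step 4: using the need to extrapolate.* Put $g=p-1+e^{-c}-\zeta>0$. If $\mathcal E>g/8$, the conclusion holds for large $K$. Assume then that $\mathcal E\le g/8$.

Let $S$ now be the variable of Lemma 1 with $m=n$, $\theta_0=0$ and $h=L$. Consider the event

$$\Omega_0=\{s\le R\le s+\ell,\ \ X_{n,n}<-2\eta,\ \ S\le C_1\Lambda\}.$$

We have $\mathbb P_0(R\ge s)\ge p-\mathcal E$ and $\mathbb P_0(R>s+\ell)\le\zeta$. By (9) and Markov's inequality,

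$$\mathbb P_0(X_{n,n}\ge-2\eta)\le1-(1-\beta_n)^n+C\eta,\qquad \mathbb P_0(S>C_1\Lambda)\le C/C_1 .$$

Thus $\mathbb P_0(\Omega_0)\ge g/2$ once $C_1$, $K$ and $n_0$ are large.

On $\Omega_0$, every $\theta\in(R-s,R]$ belongs to $[0,L]$. For such $\theta$, the event $B_\theta\cap\{N_\theta=0\}$ occurs, and the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ is at least $e^{-C_1\Lambda}$. The left side of (12) is therefore at least $s(g/2)e^{-C_1\Lambda}$, and

$$\mathcal E\ge s\left(\frac g{4L}e^{-C_1\Lambda}-C\Lambda e^{-K\alpha'\Lambda/2}\right).$$

Since $\Lambda\ge1$ and $L^\alpha\le C\Lambda$, the bracket exceeds $e^{-K\Lambda}=\eta$ when $K$ is large enough. $\square$

### 4.2 Proofs of main results

#### 4.2.1 Proof of Proposition 1

Since $\rho<0$, the ratio $a(t)/t^\xi$ has a positive finite limit [6, Section 2.3]. Also $(\hat\xi-\xi)\ln k\to0$ in probability. Hence $\hat ak^{\hat\xi}/a(n)\to1$ in probability. As $n\mathbf a_n$ has a positive limit, (1) yields

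$$\hat Q(\beta_n)-\hat Q(\mathbf a_n)=\hat ak^{\hat\xi}\,\frac{(n\beta_n)^{-\hat\xi}-(n\mathbf a_n)^{-\hat\xi}}{\hat\xi}=Q_F(\beta_n)-Q_F(\mathbf a_n)+o_{\mathbb P}(a(n)),$$

and this difference is $O_{\mathbb P}(a(n))$. The quantities $\hat Q(\mathbf a_n)$, $Q_F(\mathbf a_n)$ and $X_{n-j,n}$ all tend to $x_F^*>0$ in probability. It follows that $\hat t_n-t_n=o_{\mathbb P}(a(n))$ and that

$$\hat t_nX_{n-j,n}-Q_F(\beta_n)=X_{n-j,n}-Q_F(\mathbf a_n)+o_{\mathbb P}(a(n)).$$

The variable $\{X_{n-j,n}-Q_F(\mathbf a_n)\}/a(n)$ has a continuous limit law, and it is nonnegative with probability exactly $p$. The result follows. $\square$

#### 4.2.2 Proof of Theorem 1: lower bound

The class is invariant under increasing affine maps. We may therefore suppose that the bound has reach $\ell$ at the regular law with $H(v)=v^\alpha$, $0<v\le1$. We apply Lemma 2 with

$$W=(Ln^r/M)^{1/(1+\alpha r)},\qquad \Lambda=1+I(1)+I(L),\qquad s=c_0\,\eta\,n^{-r},$$

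where $c_0\le1/8$ is a small constant. Condition (6) holds for large $n$ and $\ell\le n^\delta$, if $\delta$ is small.

We check that both families satisfy (3). In the transformed coordinates, $\sigma=n^b$. If $u=\bar F_\theta(x)$, then (7) gives

$$(\theta-x)-(nu)^b=\theta\{1-\chi(-x/W)\}.$$

This vanishes unless $-x\ge W$. In that case $(nu)^b\ge W$, and the left side of (3) is at most $L/W=M(W^\alpha/n)^r\le Mu^r$.

The law $G_\theta$ differs from $F_\theta$ only where $\theta-x\in[\tau/2,2\tau]$ and $\chi=1$. There $u=\bar G_\theta(x)$ satisfies $nu=(\theta-x)^\alpha+O(s)$. So $u\asymp1/n$, and the left side of (3) is at most $Cs\le Mu^r$ for small $c_0$.

Lemma 2 now gives a coverage error of at least $c_0n^{-r}e^{-2K\Lambda}$. For $h\in\{1,L\}$,

$$I(h)\le\begin{cases}Ch^\alpha&\text{if }\alpha<2,\\ Ch^2\ln n&\text{if }\alpha=2,\\ Ch^2W^{\alpha-2}&\text{if }\alpha>2.\end{cases}$$

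Since $(\alpha-2)/(1+\alpha r)=(1+2\xi)/|\xi+\rho|$, we have $\Lambda\le C\Lambda_n(\ell)$ in each case. $\square$

#### 4.2.3 Proof of Theorem 1: upper bound

All estimates below are uniform over the class and over $\ell_0\le\ell\le n^\delta$, with $\ell_0$ and $n$ large and $\delta$ small. We drop the subscript $F$. Write $X_{(j)}=X_{n-j+1,n}=Q(U_j)$, where $U_1<\dots<U_n$ are uniform order statistics, and put $D_j=x^*-X_{(j)}$. Chernoff's inequality gives

$$\mathbb P\big(|\ln(nU_j/j)|>t\big)\le2e^{-jt^2/C},\qquad 0<t\le1,\quad j\le n/3. \tag{13}$$

In each regime we construct a statistic $R^+$ of reach $\ell$ whose coverage probability is close to a known number $q_n\ge p$. Let $p_n=1-(1-\beta_n)^n$. We take $R_n=R^+$ with probability $(p-p_n)/(q_n-p_n)$, and $R_n=X_{n,n}$ otherwise. The maximum has coverage probability exactly $p_n$ and has reach $\ell$. So $R_n$ has reach $\ell$, and

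$$\operatorname{err}_F(R_n)\le|\mathbb P_F(R^+\ge Q(\beta_n))-q_n| .$$

We also use the fact that $0\le x^*-Q(\beta_n)\le2c^b\sigma n^\xi$.

*Case $\xi<-1/2$.* Let $m=\lfloor(\ell/4)^\alpha/2\rfloor$ and $R^+=2X_{(1)}-X_{(m)}$, a variant of the estimator of [15]. We have $|R^+-x^*|\le D_m$, and $D_m\le\ell\sigma n^\xi/2$ when $U_m\le2m/n$. By (13), $R^+$ has reach $\ell$.

Introduce the power mean $\mu_b(t)=\{(1+t^b)/2\}^{1/b}$, which is at least $2^{-\alpha}$. Under a generalized Pareto law, $R^+$ fails to cover exactly when

$$U_1/U_m>\mu_b(\beta_n/U_m). \tag{14}$$

Let $1-q_n$ be the probability of this event. The ratio $U_1/U_m$ is independent of $U_m$ and has the Beta$(1,m-1)$ law. Hence $1-q_n\le(1-2^{-\alpha})^{m-1}\le1-p$.

Now take any $F$ in the class. The event $U_m>n^{-1/2}$ has probability at most $e^{-\sqrt n/8}$. Outside it, (3) shows that failure to cover agrees with (14) unless

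$$|\ln(U_1/U_m)-\ln\mu_b(\beta_n/U_m)|\le C(U_m^r+\beta_n^r).$$

In this range, the density of $\ln(U_1/U_m)$ is at most $m(1-2^{-\alpha-1})^{m-2}$. Since $\mathbb EU_m^r\le C(m/n)^r$, the coverage error is at most

$$Cm^{1+r}(1-2^{-\alpha-1})^{m}n^{-r}+e^{-\sqrt n/8}\le n^{-r}e^{-\ell^\alpha/C}.$$

This argument is valid for every $\xi<0$.

*Preparation for the other two cases.* We use Pickands-type endpoint estimators, as in [3]:

$$\hat b_k=\log_2\frac{X_{(2k)}-X_{(4k)}}{X_{(k)}-X_{(2k)}},\qquad \hat x_k=X_{(k)}+\frac{X_{(k)}-X_{(2k)}}{2^{\hat b_k}-1},\qquad \hat d_k=(\hat x_k-X_{(k)})k^{-\hat b_k}.$$

They are given arbitrary values when undefined. Define $E_j$ by $D_j=\sigma(j/n)^be^{E_j}$. By (3), $E_j=b\ln(nU_j/j)+O(U_j^r)$ when $U_j$ is small. If $e_k=\max(|E_k|,|E_{2k}|,|E_{4k}|)$ is small, substitution gives

$$\hat x_k-x^*=\sigma n^\xi k^b\,\Phi(E_k,E_{2k},E_{4k}),\qquad \Big|\ln\frac{\hat d_k}{\sigma n^\xi}\Big|\le Ce_k\ln(2k). \tag{15}$$

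Here $\Phi$ depends only on $b$, is smooth near the origin, and vanishes at the origin.

We shall choose $\hat x$ and $\hat d$ such that, with high probability,

$$|\hat x-x^*|\le\ell\sigma n^\xi/8,\qquad 1/2\le\hat d/(\sigma n^\xi)\le2. \tag{16}$$

Set $R^+=\hat x+\ell\hat d/4$ and $q_n=1$. On the event (16), $x^*\le R^+\le Q(\beta_n)+\ell\sigma n^\xi$. In both remaining cases $\Lambda_n(\ell)\ge\ell_0^2\ln n$, so a factor $n^{-r}$ can be absorbed into the exponent. It is therefore enough to show that (16) fails with probability at most $Ce^{-\Lambda_n(\ell)/C}$.

*Case $-1/2<\xi<0$.* For a small constant $\epsilon>0$, take

$$k=\lfloor(\epsilon\ell n^r)^{1/(b+r)}\rfloor,\qquad t=\epsilon\ell k^{-b},\qquad \hat x=\hat x_k,\qquad\hat d=\hat d_k .$$

Then $(k/n)^r\le t$ and $t\ln k\to0$. By (13), $e_k\le Ct$ except with probability $6e^{-kt^2/C}$. For small $\epsilon$, (15) then implies (16). Finally, $kt^2=\epsilon^2\ell^2k^{1-2b}\ge\Lambda_n(\ell)/C$.

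*Case $\xi=-1/2$.* Put $\vartheta=r/(2+4r)$, and let $\mathcal K$ be the set of powers of $2$ in $[n^\vartheta,n^{2\vartheta}]$. Let $\hat x$ be the average of the $\hat x_k$ over $k\in\mathcal K$, and let $\hat d=\hat d_{\min\mathcal K}$.

By (13), except with probability $C\exp(-n^{\vartheta/3}/C)$, we have $|\ln(nU_j/j)|\le j^{-1/3}$ for all $j\in\mathcal K\cup2\mathcal K\cup4\mathcal K$. On this event the second part of (16) holds. Moreover, $k^{1/2}\{k^{-2/3}+(k/n)^r\}\to0$ uniformly over $\mathcal K$. Linearizing $\Phi$ in (15) thus gives

$$\frac{\hat x-x^*}{\sigma n^\xi}=\sum_jg_j\ln(nU_j/j)+o(1).$$

The sum runs over the same powers of $2$, and the deterministic weights satisfy $|g_j|\le Cj^{1/2}/\ln n$.

By Rényi's representation, $-\ln U_j=\sum_{i=j}^nY_i/i$ with independent standard exponential variables $Y_i$. The last display therefore equals

$$-\sum_{i=1}^nw_i(Y_i-1)+o(1),\qquad w_i=\frac1i\sum_{j\le i}g_j .$$

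We have $w_i=0$ for $i<n^\vartheta$, and $|w_i|\le Ci^{-1/2}/\ln n$ otherwise. So $\sum w_i^2\le C/\ln n$ and $\max|w_i|\le Cn^{-\vartheta/2}$. By Bernstein's inequality, the sum exceeds $\ell/16$ in absolute value with probability at most

$$2\exp\{-\min(\ell^2\ln n,\ \ell n^{\vartheta/2})/C\}.$$

For small $\delta$, both exceptional probabilities are at most $C\exp(-\ell^2\ln n/C)$. $\square$

#### 4.2.4 Proof of Theorem 2

Let $H(v)=v^\alpha(1+v^{\alpha r})$. Any distribution with

$$\bar F(x^*-v)=H(v)+o(v^{\alpha(1+r)}),\qquad v\to0, \tag{17}$$

has $Q_F(1/t)=x^*-t^\xi+b\,t^{\xi+\rho}\{1+o(1)\}$. It therefore satisfies (SOC) with $a(t)=bt^\xi\{1+(\xi+\rho)t^\rho\}$ and $A(t)=\rho(\xi+\rho)t^\rho$.

We construct regular laws $F^{(j)}$, with endpoints $x_j$, such that $\bar F^{(j)}(x_j-v)=H(v)$ for small $v$. Start with $\bar F^{(1)}(x)=\min\{1,H(2-x)\}$ for $x\le2$.

Given $F^{(j)}$, choose $w_j\in(0,1)$ so small that this identity and (5) hold on $(0,3w_j]$. If $j\ge2$, require also that

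$$w_j<w_{j-1}/2,\qquad n_{j-1}H(2w_j)\le\varepsilon_{n_{j-1}}n_{j-1}^{-r}. \tag{18}$$

By the assumption on $R_n$, the hypothesis of Lemma 2 holds at $F^{(j)}$ for some $\ell_j$ and all large $n$. Apply that lemma with $W=n^bw_j$ and $s=\varepsilon_n^{1/2}n^{-r}$. Because $\alpha<2$, we can take $\Lambda$, and hence $\eta$, independent of $n$.

For a large enough $n_j>n_{j-1}$, we obtain a law $F^{(j+1)}$ of the form (7) or (8) such that, in the original coordinates,

$$\operatorname{err}_{F^{(j+1)}}(R_{n_j})\ge(j+1)\,\varepsilon_{n_j}n_j^{-r},\qquad 0\le x_{j+1}-x_j\le2^{-j}w_j^{1+\alpha r}.$$

This law again has tail $H$ near its endpoint. It agrees with $F^{(j)}$ up to $y_j:=x_j-2w_j$.

The points $y_j$ increase to $x^*=\lim x_j$. The laws $F^{(j)}$ therefore define a continuous distribution function $F$, strictly increasing on a support contained in $[1,x^*]$, and equal to $F^{(j+1)}$ up to $y_{j+1}$. The total variation distance between $F$ and $F^{(j+1)}$ is at most $H(2w_{j+1})$. By (18),

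$$\operatorname{err}_F(R_{n_j})\ge j\,\varepsilon_{n_j}n_j^{-r}.$$

It remains to check (17). Let $x\in[y_j,y_{j+1}]$ and $v=x^*-x$, so that $v\ge2w_{j+1}$. By (7) and (8), $\bar F(x)$ equals $H(\tilde v)$, possibly minus a bump term, where

$$|\tilde v-v|\le(x^*-x_{j+1})+(x_{j+1}-x_j)\mathbf 1\{v\ge w_j\}\le2^{1-j}v^{1+\alpha r}.$$

The bump term is at most $C\varepsilon_{n_j}^{1/2}n_j^{-1-r}$, and it vanishes unless $v^\alpha\ge1/(Cn_j)$, with $C$ independent of $j$. Both corrections to $H(v)$ are thus $o(v^{\alpha(1+r)})$. $\square$

#### 4.2.5 Proof of Theorem 3

*Proof of part i):* We use a theorem of Nacu and Peres [11]. Let $\pi$ be real analytic on a closed interval $T\subset(0,1)$, with values in $(0,1)$. Then there is an algorithm that turns independent coins of unknown bias $z\in T$ into one coin of bias $\pi(z)$, and the number $N$ of coins it reads has exponential tails. The tail bound can be taken uniform on $T$. This follows by compactness from

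$$\mathbb P_{z'}(N>j)\le\max\{z'/z,(1-z')/(1-z)\}^j\,\mathbb P_z(N>j).$$

Put $c'=c/4$. From the first half of the sample, keep a Poisson number of observations, with mean $c'/\beta_n\sim n/4$. Fix $m$, and form the maximum and the statistic $R^+=2X_{(1)}-X_{(m)}$ of this subsample. If the Poisson number is below $m$ or above $n/2$, output $X_{n,n}$; this has exponentially small probability.

Up to an exponentially small error, the subsample maximum covers with probability $p_0=1-e^{-c'}$. By the argument around (14), $R^+$ covers with probability $q(b)+O(n^{-r})$, where

$$q(b)=1-\mathbb E\big[\{1-\mu_b(c'/\Gamma_m)\}^{m-1}\mathbf 1\{\Gamma_m>c'\}\big]$$

and $\Gamma_m$ has the Gamma$(m,1)$ law. Choose $m$ so that $q(b)>p$ whenever $-b\in\Xi$. It remains to select $R^+$ with probability $(p-p_0)/(q(b)-p_0)$ without knowing $b$.

Split the second half of the sample into blocks of sizes $\lfloor n/(4j^2)\rfloor$, for $1\le j\le n^{1/4}$. The $j$-th coin records whether $X_{(1)}-X_{(2)}>X_{(2)}-X_{(3)}$ in block $j$. Under a generalized Pareto law this is the event $U_2/U_3>\mu_b(U_1/U_3)$. The pair $(U_1/U_3,U_2/U_3)$ is uniform on a triangle and independent of $U_3$. Hence, by (3), the coin has bias $z(b)+O((j^2/n)^r)$, where

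$$z(b)=2\int_0^1\{1-\mu_b(t)\}\,dt\in(0,1).$$

For complex $b$ with $|\operatorname{Im}b|<\operatorname{Re}b$ and for $0<t\le1$, we have $\operatorname{Re}(1+t^b)\ge1-e^{-\pi/2}$. So $\mu_b(t)$ is holomorphic in $b$ and locally bounded, uniformly in $t$. It follows that $q$ and $z$ are real analytic. Also $z'<0$, because $\partial_b\mu_b(t)>0$ for $0<t<1$. The desired selection probability is thus a real analytic function of $z(b)$, with values in $(0,1)$.

Run the Nacu–Peres algorithm on the block coins to choose between $R^+$ and the subsample maximum, and choose the latter if the coins run out. Couple the block coins, independently across blocks, with coins of bias exactly $z(b)$. For these ideal coins, the event $\{N\ge j\}$ is independent of the $j$-th coupled pair. The selection probability is therefore in error by at most

$$\mathbb P(N>n^{1/4})+C\sum_{j\ge1}\mathbb P(N\ge j)(j^2/n)^r=O(n^{-r}).$$

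The selection is independent of the subsample, so the coverage error is $O(n^{-r})$. Both candidates lie within $O_{\mathbb P}(\sigma n^\xi)$ of the quantile, uniformly over $\mathcal F$, which gives a fixed reach.

*Proof of part ii):* Choose $b'$ with $\max_{\xi\in\Xi}|\xi|<b'<1/2$. Let $k=\lfloor n^{r/(1+2r)}\rfloor$, so that $(k/n)^r\le k^{-1/2}$. By (13), $e_k\le Ck^{-b'}$ except with probability $6\exp(-k^{1-2b'}/C)$.

When $e_k\le Ck^{-b'}$, (15) gives $\hat x_k-x^*=o(\sigma n^\xi)$ and $\hat d_k\sim\sigma n^\xi$, uniformly over $\mathcal F$. So $R^+=\hat x_k+\hat d_k$ lies in $[x^*,x^*+2\sigma n^\xi]$ for large $n$. Mixing $R^+$ with $X_{n,n}$ as in Section 4.2.3, with $q_n=1$, completes the proof. $\square$
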